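\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\xb}{\bar{\boldsymbol{x}}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\fix}{\mathrm{fix}}

\begin{document}

\title{A short convergence proof for payoff distribution in robust coalitional games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raja and Grammatico proposed two distributed algorithms, payoff allocation and bargaining, by which agents on a time-varying network agree on a payoff in the nonempty robust core of a coalitional game. We give a short, self-contained proof of both of their convergence theorems. It uses the variance identity for weighted averages and one cluster point of the iterates. As in the original theorems, the weights are doubly stochastic, with positive diagonal and nonzero entries bounded away from zero; the core is encoded by finitely many operators, nonexpansive for allocation and paracontracting for bargaining; and the allocation step sizes stay away from $0$ and $1$. The weight matrices need not come from a finite set, and it suffices that each operator, and each link of a connected graph on the agents, be used infinitely often.
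\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperation} among selfish agents lasts only if no group of them can do better alone. In a coalitional game with transferable utility, the divisions of the joint value that have this property form the core. When the values of the coalitions are uncertain, one asks for a division that lies in the core of every possible game, i.e., in the \textit{robust core}. The agents should find it by talking to their neighbors only.

In \cite{NB}, Nedi\'c and Bauso solved this problem with a protocol that alternates averaging and projection, as in constrained consensus \cite{NOP}. In \cite{RG}, Raja and Grammatico replaced the projections by general operators and stated two convergence theorems, one for payoff allocation with nonexpansive operators and one for bargaining with paracontractions. They derive the first from a theorem of Browder \cite{Browder} and the second from a theorem of Elsner, Koltracht and Neumann \cite{EKN}. Both derivations also use results on compositions of operators, the paracontraction property of the weight matrices, and the Perron--Frobenius theorem.

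The shortest earlier argument that we know for a result of this type is that of Fullmer and Morse \cite[Sec.~IV-B]{FM}, for time-invariant local paracontractions. It combines the theorem in \cite{EKN} with a composition lemma and a spectral analysis of doubly stochastic matrices. It needs finitely many update maps, so it does not cover the allocation algorithm, whose step sizes range over an interval; in \cite{RG19}, this route is followed with a constant step size. Another approach to common fixed points of paracontractions, through a general theory of averaging inequalities, is developed in \cite{PCC}.

\textit{Contribution}: We prove both theorems of \cite{RG} from first principles.
\begin{itemize}
\item For payoff allocation, we apply the $k$th update to a cluster point of the trajectory. This gives one inequality, (\ref{eq:key}), from which convergence, consensus and membership in the robust core follow together (Section~\ref{sec:alloc}).
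\item For bargaining, the same proof works, with continuity of the operators in place of one estimate (Section~\ref{sec:barg}).
\item The proofs use neither a finite set of weight matrices nor a bound on the time between two uses of a link or of an operator. They also cover schedules that the allocation theorem of \cite{RG} allows but its proof does not reach (Section~\ref{sec:example}).
\end{itemize}

The underlying ideas are classical. The use of strict convexity at a cluster point goes back at least to Edelstein \cite{Edelstein}. The proof in \cite{EKN} rests on the observation that the maps applied near a cluster point must fix it; see also \cite{Bruck}, and \cite[Thm.~2.2]{Tam} for a related invariant ball. The decrease of variance under doubly stochastic averaging is used, e.g., in \cite{NOOT}. What we add is the explicit form (\ref{eq:key}) of that observation. It is uniform in the step sizes and the weights, and it controls the links and the operator separately. This makes the general convergence theorems, the composition lemmas and the spectral theory unnecessary.

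\textit{Notation}: $\mathbb{N}=\{0,1,\ldots\}$. We write $\x=\mathrm{col}(\x_1,\ldots,\x_N)\in\mathbb{R}^{N^2}$ for the vector with blocks $\x_i\in\mathbb{R}^N$. All norms are Euclidean; on $\mathbb{R}^{N^2}$, this is the mixed norm $\|\cdot\|_{2,2}$ of \cite{RG}. The symbols $\otimes$, $\mathrm{Id}$, $\fix(T)$ and $\mathrm{proj}_C$ stand for the Kronecker product, the identity map, the fixed-point set of $T$ and the projection onto $C$.

\textit{Operator-theoretic definitions}: A map $T:\mathbb{R}^n\to\mathbb{R}^n$ is \textit{nonexpansive} if it is $1$-Lipschitz. A map $M:\mathbb{R}^n\to\mathbb{R}^n$ is a \textit{paracontraction} if it is continuous and $\|M(x)-y\|<\|x-y\|$ whenever $M(y)=y$ and $M(x)\neq x$. Neither kind of map increases the distance to any of its fixed points.

\section{Background on Coalitional Games}
Let $\I=\{1,\ldots,N\}$ be the set of agents. A value function $v:2^{\I}\to\mathbb{R}$ records what each coalition can secure on its own.

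\begin{definition}[Bounding set and core]
The bounding set $\mathcal{X}_i(v)$ of agent $i$ consists of the payoffs $x\in\mathbb{R}^N$ with $\sum_{j\in\I}x_j=v(\I)$ and $\sum_{j\in S}x_j\geq v(S)$ for every coalition $S\ni i$. The core of $v$ is $\Core(v):=\bigcap_{i\in\I}\mathcal{X}_i(v)$. \hfill$\square$
\end{definition}

\begin{definition}[Robust game and robust core \cite{RG}]
A robust coalitional game is given by a finite family $\mathcal{V}$ of value functions that share the value $v(\I)$. Its robust core is $\Core_0:=\bigcap_{v\in\mathcal{V}}\Core(v)$. \hfill$\square$
\end{definition}

\begin{assum}[Nonempty robust core]\label{as:core}
$\Core_0\neq\varnothing$. \hfill$\square$
\end{assum}

Each agent $i$ holds a proposal $\x_i\in\mathbb{R}^N$ for the whole payoff vector. The agents agree when $\x$ lies in the consensus set
\[
\A:=\{\x\in\mathbb{R}^{N^2}\mid \x_1=\cdots=\x_N\}.
\]
Both algorithms aim at the set $\A\cap\Core_0^N$, which is nonempty by Assumption~\ref{as:core}.

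\section{Distributed Payoff Allocation}\label{sec:alloc}

\subsection{Distributed payoff allocation algorithm}
At time $k\in\mathbb{N}$, agent $i$ gives weight $w_{i,j}^k\geq0$ to the proposal of agent $j$. We call the link $(i,j)$ \textit{active} at time $k$ if $w_{i,j}^k>0$, and we set $W^k:=[w_{i,j}^k]$ and $\W^k:=W^k\otimes I_N$.

\begin{assum}[Weights]\label{as:weights}
Every $W^k$ is doubly stochastic with positive diagonal. There is $\gamma>0$ such that all nonzero entries of all $W^k$ are at least $\gamma$. \hfill$\square$
\end{assum}

\begin{assum}[Connectivity]\label{as:conn}
The links that are active infinitely often, with their directions ignored, form a connected graph on $\I$. \hfill$\square$
\end{assum}

In the allocation algorithm of \cite{RG}, the agents average their proposals, apply an operator $\T^k$, and move part of the way to the result:
\begin{equation}\label{eq:alloc}
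\x^{k+1}=\F^k(\x^k),\quad \F^k:=(1-\alpha_k)\mathrm{Id}+\alpha_k\T^k\circ\W^k .
\end{equation}

\begin{assum}[Nonexpansive operators]\label{as:T}
The operators $\T^k$ belong to a finite family $\mathcal{T}$ of nonexpansive maps on $\mathbb{R}^{N^2}$, each of which is used infinitely often, and
$\A\cap\bigcap_{\T\in\mathcal{T}}\fix(\T)=\A\cap\Core_0^N$. \hfill$\square$
\end{assum}

The following statement contains \cite[Thm.~1]{RG}, as we check in Section~\ref{sec:disc}.

\begin{theorem}[Convergence of payoff allocation]\label{th:alloc}
Suppose that Assumptions \ref{as:core}--\ref{as:T} hold and that, for some $\epsilon>0$, all step sizes $\alpha_k$ lie in $[\epsilon,1-\epsilon]$. For every $\x^0\in\mathbb{R}^{N^2}$, the iterates of (\ref{eq:alloc}) converge to a point of $\A\cap\Core_0^N$. \hfill$\square$
\end{theorem}

\subsection{Convergence Analysis}
Our tool is the variance identity: for vectors $u_j$ and weights $\lambda_j\geq0$ with sum $1$,
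\begin{equation}\label{eq:var}
\Big\|\sum_j\lambda_ju_j\Big\|^2=\sum_j\lambda_j\|u_j\|^2-\sum_{j<l}\lambda_j\lambda_l\|u_j-u_l\|^2,
\end{equation}
as one sees by expanding the squares. We denote the largest disagreement across a link active at time $k$ by
\[
d_k(\x):=\max\{\|\x_i-\x_j\|\mid w_{i,j}^k>0\}.
\]
If $d_k(\x)=0$, then each agent averages copies of its own proposal, so $\W^k\x=\x$. In particular, $\W^k$ fixes every point of $\A$.

\begin{lem}[Averaging]\label{lem:avg}
Under Assumption~\ref{as:weights}, for all $k\in\mathbb{N}$, $\x\in\mathbb{R}^{N^2}$ and $\z\in\A$,
\[
\|\W^k\x-\z\|^2\leq\|\x-\z\|^2-\gamma^2d_k(\x)^2 .
\]
In particular (take $\z=0$), the linear map $\W^k$ is nonexpansive. \hfill$\square$
\end{lem}
\begin{IEEEproof}
Apply (\ref{eq:var}) to $u_j=\x_j-\z_j$ with the weights in row $i$ of $W^k$, and sum over $i$. Since the columns sum to $1$,
\[
\|\W^k\x-\z\|^2=\|\x-\z\|^2-\sum_i\sum_{j<l}w_{i,j}^kw_{i,l}^k\|\x_j-\x_l\|^2 .
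\]
For any active link $(i,j)$ with $i\neq j$, the last sum contains the term $w_{i,i}^kw_{i,j}^k\|\x_i-\x_j\|^2\geq\gamma^2\|\x_i-\x_j\|^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:alloc}]
Fix $\z\in\A\cap\Core_0^N$. Each $\F^k$ is nonexpansive and fixes $\z$, so $\|\x^k-\z\|$ is nonincreasing, with some limit $r$. The bounded sequence $(\x^k)$ has a cluster point $\xb$, and $\|\xb-\z\|=r$.

\textit{Step 1: apply the $k$th update to $\xb$.} Let $s_k:=\|\F^k(\xb)-\z\|$. As $\F^k$ is nonexpansive, $r\leq\|\F^k(\x^k)-\z\|\leq s_k+\|\x^k-\xb\|$. Hence
\begin{equation}\label{eq:gap}
r^2-s_k^2\leq2r(r-s_k)\leq2r\|\x^k-\xb\| .
\end{equation}
With $\y^k:=\T^k(\W^k\xb)$, identity (\ref{eq:var}) gives
\[
r^2-s_k^2=\alpha_k\big(r^2-\|\y^k-\z\|^2\big)+\alpha_k(1-\alpha_k)\|\y^k-\xb\|^2 ,
\]
where $\|\y^k-\z\|^2\leq\|\W^k\xb-\z\|^2\leq r^2-\gamma^2d_k(\xb)^2$ by Lemma~\ref{lem:avg}. Therefore, for every $k$,
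\begin{equation}\label{eq:key}
\epsilon\gamma^2d_k(\xb)^2+\epsilon^2\|\T^k(\W^k\xb)-\xb\|^2\leq2r\|\x^k-\xb\| .
\end{equation}

\textit{Step 2: near $\xb$, the left side vanishes.} Choose $\delta>0$ such that $2r\delta$ is smaller than every nonzero number in the finite list
\[
\epsilon\gamma^2\|\xb_i-\xb_j\|^2\ \ (i,j\in\I),\qquad \epsilon^2\|\T(\xb)-\xb\|^2\ \ (\T\in\mathcal{T}).
\]
Suppose that $\|\x^k-\xb\|\leq\delta$. The first term of (\ref{eq:key}) is on the list, so it is zero. Then $\W^k\xb=\xb$, so the second term is on the list and is zero as well. Thus the nonexpansive map $\F^k$ fixes $\xb$, and we have
\begin{equation}\label{eq:trap}
d_k(\xb)=0,\quad\T^k(\xb)=\xb,\quad\|\x^{k+1}-\xb\|\leq\|\x^k-\xb\| .
\end{equation}

\textit{Step 3: conclusion.} Some iterate $\x^K$ lies within $\delta$ of $\xb$. By induction, (\ref{eq:trap}) holds for all $k\geq K$. So $\|\x^k-\xb\|$ is eventually nonincreasing, and since $\xb$ is a cluster point, $\x^k\to\xb$. Every link in Assumption~\ref{as:conn} and every operator in $\mathcal{T}$ is used after time $K$. Hence (\ref{eq:trap}) gives $\xb\in\A\cap\bigcap_{\T\in\mathcal{T}}\fix(\T)=\A\cap\Core_0^N$.
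\end{IEEEproof}

\subsection{Discussion}\label{sec:disc}
Let us verify that the hypotheses of \cite[Thm.~1]{RG} imply ours. Assumption~\ref{as:core} and the condition on the step sizes are the same, and \cite[Assumptions 3, 4]{RG} give Assumption~\ref{as:weights}.

By \cite[Assumption 2]{RG}, there is an integer $Q$ such that the links active during any $Q$ consecutive steps form a strongly connected graph. There are finitely many links, so after some time every active link is one that is active infinitely often. Any later window of length $Q$ then yields Assumption~\ref{as:conn}.

Finally, \cite[Assumptions 5, 6]{RG} ask that $\mathcal{T}$ be a finite nonexpansive family with $\bigcap_{\T\in\mathcal{T}}\fix(\T)=\Core_0^N$, and that every member occur in any $Q+1$ consecutive steps. This gives Assumption~\ref{as:T}.

We note that the proof never estimates a product of weight matrices and never sums an inequality along the trajectory. It looks at one step at a time, which is why $Q$ plays no role. For instance, if the operators are drawn independently and uniformly from $\mathcal{T}$, then with probability one each is used infinitely often, although for $|\mathcal{T}|\geq2$ no window length $Q$ works.

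\section{Distributed Bargaining Protocol}\label{sec:barg}

\subsection{Distributed bargaining algorithm}
In the bargaining protocol of \cite{RG}, the agents adopt the output of the operator without relaxation:
\begin{equation}\label{eq:barg}
\x^{k+1}=\M^k(\W^k\x^k).
\end{equation}
The operators are now paracontractions, which need not be nonexpansive.

\begin{assum}[Paracontractions]\label{as:M}
The operators $\M^k$ belong to a finite family $\mathcal{M}$ of paracontractions on $\mathbb{R}^{N^2}$, each of which is used infinitely often, and
$\A\cap\bigcap_{\M\in\mathcal{M}}\fix(\M)=\A\cap\Core_0^N$. \hfill$\square$
\end{assum}

\begin{theorem}[Convergence of bargaining]\label{th:barg}
Suppose that Assumptions \ref{as:core}--\ref{as:conn} and \ref{as:M} hold. For every $\x^0\in\mathbb{R}^{N^2}$, the iterates of (\ref{eq:barg}) converge to a point of $\A\cap\Core_0^N$. \hfill$\square$
\end{theorem}

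\subsection{Convergence Analysis}
\begin{IEEEproof}[Proof of Theorem~\ref{th:barg}]
Fix $\z\in\A\cap\Core_0^N$. We have $\|\x^{k+1}-\z\|\leq\|\W^k\x^k-\z\|\leq\|\x^k-\z\|$, so we may define $r$ and $\xb$ as before. Now let $s_k:=\|\W^k\xb-\z\|$. Then $r\leq\|\W^k\x^k-\z\|\leq s_k+\|\x^k-\xb\|$, so (\ref{eq:gap}) holds again, and Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:key2}
\gamma^2d_k(\xb)^2\leq2r\|\x^k-\xb\| .
\end{equation}
Choose $\delta>0$ so small that
\begin{itemize}
\item[(a)] $2r\delta$ is smaller than every nonzero $\gamma^2\|\xb_i-\xb_j\|^2$;
\item[(b)] if $\M\in\mathcal{M}$ does not fix $\xb$, then $\|\M(\y)-\z\|<r$ whenever $\|\y-\xb\|\leq\delta$.
\end{itemize}
Condition (b) can be met because each of these finitely many maps is continuous and satisfies $\|\M(\xb)-\z\|<\|\xb-\z\|=r$.

Suppose that $\|\x^k-\xb\|\leq\delta$. By (\ref{eq:key2}) and (a), $d_k(\xb)=0$. Hence $\W^k$ fixes $\xb$, and $\|\W^k\x^k-\xb\|\leq\|\x^k-\xb\|\leq\delta$. Since $\|\M^k(\W^k\x^k)-\z\|=\|\x^{k+1}-\z\|\geq r$, condition (b) shows that $\M^k$ fixes $\xb$, and so does not increase the distance to $\xb$. Thus (\ref{eq:trap}) holds with $\M^k$ in place of $\T^k$. Step~3, with $\mathcal{M}$ in place of $\mathcal{T}$, completes the proof.
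\end{IEEEproof}

\subsection{Discussion}
Exactly as in Section~\ref{sec:disc}, \cite[Assumptions 7, 8]{RG} imply Assumption~\ref{as:M}. Hence Theorem~\ref{th:barg} contains \cite[Thm.~2]{RG}.

Assumption~\ref{as:M} restricts only the common fixed points that lie in $\A$, and this matters for the protocol of \cite{NB}. There, the operator $\M_v$ is the projection onto $\mathcal{X}_1(v)\times\cdots\times\mathcal{X}_N(v)$, which is a paracontraction like every projection onto a nonempty closed convex set \cite{EKN}. Since $\A\cap\fix(\M_v)=\A\cap\Core(v)^N$, Assumption~\ref{as:M} holds as soon as each $v\in\mathcal{V}$ occurs infinitely often. The stronger condition $\bigcap_v\fix(\M_v)=\Core_0^N$ of \cite[Assumption 7]{RG} can fail, as we see next.

\section{Illustrative Example}\label{sec:example}
Consider two agents and $\mathcal{V}=\{v_1,v_2\}$, where $v_m(\I)=3$, and $v_m(\{i\})$ equals $1$ if $i=m$ and $0$ otherwise. The robust core is $\Core_0=\{(t,3-t)\mid1\leq t\leq2\}$. Let
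\[
W_a:=\begin{bmatrix}1-a&a\\a&1-a\end{bmatrix},\qquad\W_a:=W_a\otimes I_2 .
\]
We let $v_1$ and $v_2$ alternate at every step, while $W^k$ alternates between $W_{1/2}$ and $W_{1/4}$ on blocks of lengths $1,2,4,8,\ldots$

\subsubsection{Distributed payoff allocation}
Take $\T_m:=\mathrm{proj}_{\Core(v_m)^2}$ and $\alpha_k=1/2$. All hypotheses of \cite[Thm.~1]{RG} hold with $Q=1$. The four maps $\T_m\circ\W_a$ are distinct: on $\A$ such a map equals $\T_m$, which determines $m$, and on $\Core_0^2$ it equals $\W_a$, which determines $a$. Each of them is absent for arbitrarily long stretches. Browder's theorem, as quoted in \cite[Lemma 1]{RG}, requires the maps to recur with bounded gaps, so the argument given there does not apply to this schedule. Theorem~\ref{th:alloc} shows that its conclusion holds nonetheless.

\subsubsection{Distributed bargaining protocol}
Take the projections $\M_{v_1}$ and $\M_{v_2}$. Both fix the state $\mathrm{col}((3,0),(0,3))$, in which each agent claims everything. This state is not in $\Core_0^2$, so \cite[Assumption 7]{RG} fails. Assumption~\ref{as:M} holds, and by Theorem~\ref{th:barg} the proposals converge to a common payoff in $\Core_0$.

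\section{Conclusion}
Both convergence theorems of Raja and Grammatico follow from the variance identity, applied at one cluster point. Under the stated assumptions, once an iterate is close enough to that point, every later link and operator must leave the point unchanged. This one fact yields the convergence of the proposals, the agreement of the agents, and the membership of the limit in the robust core.

\end{document}
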